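# Approximately Strategyproof Learning: From Any Stable Algorithm, on Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, in dimension $d\ge2$, every stable learning algorithm can be made $\alpha$-strategyproof, for any $\alpha>0$ and without payments. Our transformation, BANYAN, is deterministic given a public seed. For every seed and every input, no user can divide their cost by more than $1+\alpha$ by lying, and no $k$ colluding users can all divide theirs by more than $(1+\alpha)^k$. Users may have private, non-separable, smooth and strongly convex losses. On every input, with high probability over the seed, the output is close to that of the original algorithm. In any fixed dimension $d\ge3$, empirical risk minimization over $N$ users can thus be reproduced up to $o(N^{-1/2})$ while $\alpha$ vanishes polynomially in $N$. For the mean, we show that the smallest $\alpha$ compatible with vanishing error is $1/N$, up to a logarithmic factor. The key construction is a shallow, almost space-filling tree on which all such losses are nearly single-peaked at once.

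## 1 Introduction

When a model is trained on data supplied by people who care about the result, those people have a reason to distort their data. Farhadkhani, Guerraoui, Hoang and Serena [FGHS21] asked whether a learning algorithm can perform well while leaving little to gain from such distortions. They call an algorithm *$\alpha$-strategyproof* if lying brings the model at most $1+\alpha$ times closer to the liar's preferred model.

Their algorithm, LICCHAVI, is strategyproof for coordinate-wise separable losses. For general losses it is not $\alpha$-strategyproof for any $\alpha$, and neither is the geometric median [EFGH23]. Even for many independent users, the known bounds on $\alpha$ are constants determined by a Hessian, and they do not vanish as the population grows. A tuning of LICCHAVI for general losses is proposed in [FGHS21], but its analysis is left open.

It may seem that a large population should solve the problem, since it makes each user's influence small. But a user whose preferred model is close to the output also has a small cost, and a small influence can remove most of it. The guarantee must hold on every input, including those where all users are in this position and have conflicting losses.

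We show that small influence is nevertheless sufficient, provided the output is chosen by a suitable vote.

**Contributions.** Our main contribution is BANYAN, a transformation that makes any learning algorithm with bounded output $\alpha$-strategyproof on every input (Theorem 1). The error it adds is governed by how far a small number of arbitrary users could move the original algorithm. Thus resilience to Byzantine users, which [FGHS21] presents as a separate concern, yields approximate strategyproofness. The guarantee extends to coalitions and to users who evaluate the model by their own loss. It also gives the global and personalized guarantees of [FGHS21] for every $\alpha>0$, with no separability assumption (Corollary 1).

Second, we bound the price of the transformation. For empirical risk minimization in fixed dimension $d\ge3$, it is negligible compared with sampling error (Corollary 2). For the mean, the error can vanish when $\alpha N/\log N\to\infty$, and it cannot when $\alpha N$ stays bounded (Theorem 2).

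**Related work.** Exact strategyproofness is very restrictive. For general convex preferences, it forces dictatorship once the range is two-dimensional [Zho91]. For Euclidean preferences, it forces coordinate-wise median-type rules under natural axioms, as shown in the plane by [KR84] and recently in all dimensions by [Jia26]. Regression with one label per user admits strategyproof rules [DFP10, CPPS18], but the best approximation of least squares is then $d+1$, even for mixtures of such rules [HPM+26]. Preferences in that model have rank one and are not covered here.

The closest general positive results come from differential privacy, which implies approximate truthfulness *in expectation* [MT07]; see also [BP11] for voting. Robust algorithms can be made private [AUZ23, HKMN23], with an error governed by about $d\log(1/\eta)/\alpha$ corrupted users at resolution $\eta$. That guarantee averages over coins that users must not see before reporting. It says nothing about the deterministic rule obtained by fixing the coins, which is the kind of rule studied in [FGHS21, EFGH23]. Ours holds for every value of the coins, at the price of a larger error bound. To our knowledge, no such general transformation was known, even for a single user with a Euclidean cost.

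We use three known ideas: voting with single-peaked preferences on a line or tree [Mou80, Dem82, SV02], scoring an output by the number of data changes needed to alter it [DL09, AD20], and randomly shifted dyadic partitions [Aro98]. The new ingredients are the tree of Lemma 1 and the way the vote is combined with the learning algorithm.

**Structure of the paper.** Section 2 defines BANYAN. Section 3 states the main theorem. Section 4 studies large populations and gives lower bounds. Section 5 concludes. Complete proofs are in the Appendix.

## 2 BANYAN

There are $N$ users, and models lie in $\mathbb R^d$ with $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm.

**Definition 1.** Let $K\ge1$. A cost $c:\mathbb R^d\to\mathbb R_+$ is *$K$-regular* with *peak* $a$ if $c$ is $K$-Lipschitz, $c^2$ is convex, $c(a)=0$, and $c(x)\ge\|x-a\|$ for all $x$.

The Euclidean distance to $a$, used in [FGHS21], is $1$-regular. The distance in any norm between $\|\cdot\|$ and $K\|\cdot\|$ is $K$-regular.

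If a loss $\ell$ is $\mu$-strongly convex with a $\kappa\mu$-Lipschitz gradient, then $c=\sqrt{2(\ell-\min\ell)/\mu}$ is $\sqrt\kappa$-regular. The Lipschitz bound follows from $\|\nabla\ell\|^2\le2\kappa\mu(\ell-\min\ell)$.

A user's *type* consists of a dataset and a $K$-regular cost. Both are private and both may be misreported. Only $K$ is known. The set of allowed types is arbitrary, and an *input* $P$ is a tuple of $N$ types.

We are given any learning algorithm $G$ from inputs to $[0,1]^d$. Other cubes are handled by rescaling. Its stability at $P$ is measured by
$$\omega(P,m)=\sup\{\|G(P')-G(P)\|_\infty:\ P'\text{ differs from }P\text{ in at most }m\text{ entries}\}.$$

### 2.1 The tree

Let $Q_0=[-1,1)^d$ be the *box* of generation $0$. A box of generation $j$ is halved along coordinate $(j\bmod d)+1$ into two half-open boxes of generation $j+1$.

**Lemma 1.** Let $\alpha\in(0,1]$, $\beta\in(0,1/80]$ and $J\ge1$, and put
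$$L=\frac{25K}{\alpha\beta}+\frac{100K^2}{\alpha}\ln\frac{2000K^4}{\alpha\beta}+1 .$$
There are a finite rooted tree $T$ with vertices in $Q_0$, a box $Q(v)$ for each non-root vertex $v$, and a set $B\subset\mathbb R^d$, with the following properties.

**(a)** If $v$ is a child of a non-root vertex $u$, then $Q(v)\subseteq Q(u)$. Siblings have disjoint boxes.

**(b)** The $K$-regular costs can be divided into *free* and *anchored* ones. A free cost satisfies
$$c(x)\le(1+\alpha)\,c(y)\tag{1}$$
for all adjacent vertices $x,y$. An anchored cost has its peak in $B$ and has an *anchor*: a vertex $\pi$ such that (1) holds for every edge $xy$ with $x$ closer to $\pi$ in $T$.

**(c)** $\operatorname{vol}(B)\le2J(80\beta)^{d-1}$.

**(d)** If a box $Q$ of generation at most $J$ is not contained in $B$, there is a vertex $t_Q$ of depth at most $JL$ whose subtree lies in $Q$. Moreover, $Q(v)\supseteq Q$ for every non-root $v$ on the path from the root to $t_Q$.

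*Sketch of proof.* Start from the classical H-tree, which joins the centers of the two halves of each box by a bar. Subdivide the bars into short edges, so that a user far from an edge is almost indifferent between its ends. Along a bar, convexity makes costs single-peaked.

The obstacle is the T-shaped junctions, where a user may strongly prefer two different branches to the junction itself. We bend each bar into a narrow notch with a rounded tip, pointing towards the parent bar:

```
  ________     ________    bar of Q
          \   /
           \_/             tip (very short edges)
            |
            |              bar of the parent (longer edges)
```

For a user in the notch, a step down the parent bar then points almost directly away from their peak, so it cannot help them. Finally, we prune fine bars that come too close to coarse ones. See Appendix A. ∎

### 2.2 The vote

Fix $\alpha\in(0,1]$, a resolution $\eta\in(0,1/2]$ and a failure probability $\delta\in(0,1/2]$. Put
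$$\Lambda=(1+\alpha N/\delta)^{1/d},\qquad \beta=\frac1{80\Lambda},\qquad J=d\big(\lceil\log_2(1/\eta)\rceil+1\big).$$
Translate all the objects of Lemma 1 by a public *seed* $\xi\in(0,1]^d$. The root box then contains $[0,1]^d$.

For a set $Q$, define the *margin*
$$\sigma_Q(P)=\tfrac12\big(\operatorname{dist}(P,\{G\notin Q\})-\operatorname{dist}(P,\{G\in Q\})\big).\tag{2}$$
Here $\operatorname{dist}$ is the Hamming distance between inputs, and the distance to the empty set is $N+1$.

Fix a default type, for instance one with an empty dataset. Let $P^\circ$ be $P$ with every anchored user replaced by this type. The *score* of a non-root vertex $v$ is
$$S_v(P)=\sigma_{Q(v)}(P^\circ)+A_v^+(P)-A_v^-(P)-3\operatorname{depth}(v),$$
where $A_v^+$ and $A_v^-$ count the users anchored inside and outside the subtree of $v$.

BANYAN starts at the root and moves to a child of positive score as long as there is one. It outputs the vertex $\operatorname{Ban}_\xi(P)$ where it stops. Lemma 2 below shows that there is never more than one such child.

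Thus free users act through the learning algorithm, while anchored users vote directly. Each user exerts at most a unit force on each score, and an anchored user already exerts it fully towards their anchor.

## 3 Strategyproofness

### 3.1 What do we require?

**Definition 2.** A deterministic algorithm $\mathcal A$ is *$\alpha$-strategyproof* if the following holds. For every input $P$, with costs $c_1,\dots,c_N$, every nonempty set $S$ of users, and every input $P'$ that agrees with $P$ outside $S$, some $n\in S$ satisfies
$$c_n(\mathcal A(P))\le(1+\alpha)^{|S|}\,c_n(\mathcal A(P')).$$

For $|S|=1$ and Euclidean costs, this is the inequality used in [FGHS21, EFGH23]. It has no additive slack, so a user who can obtain their peak by lying must obtain it by telling the truth.

Even the coordinate-wise median fails this definition for small $\alpha$, for every odd $N\ge3$. Put $(N-1)/2$ peaks at $(0,0)$, $(N-3)/2$ at $(1,1)$, and one each at $(1,0)$ and $(0,1)$. The last two users both gain a factor $\sqrt2$ by reporting $(1/2,1/2)$.

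### 3.2 Main result

**Theorem 1.** There is an absolute constant $C$ such that, with
$$m_0=\Big\lceil C\,\frac{dK^2}{\alpha}\,\Big(\Lambda+\log\frac{2K}{\alpha}\Big)\log\frac1\eta\Big\rceil,$$
the following holds for every algorithm $G$.

1. For **every** seed $\xi$, the algorithm $\operatorname{Ban}_\xi$ is $\alpha$-strategyproof. It is anonymous if $G$ is.

2. For **every** input $P$ and every integer $m\in[m_0,N]$, with probability at least $1-\delta$ over a uniform seed,
$$\|\operatorname{Ban}_\xi(P')-G(P)\|_\infty\le\max\Big\{\eta,\ \frac{8d}{\delta}\,\omega(P,m)\Big\}$$
simultaneously for all $P'$ that differ from $P$ in at most $m/8$ entries.

3. Suppose that changing one entry moves $G$ by at most $\Delta>0$ in sup norm. With a different margin, parts 1 and 2 hold with $m\Delta$ in place of $\omega(P,m)$. This variant calls $G$ once. It uses a number of arithmetic operations and cost evaluations polynomial in $N,d,K,1/\alpha,1/\delta$ and $\log(1/\eta)$.

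In part 2, the case $P'=P$ is the accuracy guarantee. The general case says that accuracy survives $m/8$ Byzantine users who know the seed. Note also that $\Lambda\le2$ once $d\ge\log_2(1+\alpha N/\delta)$.

### 3.3 Proof sketch of the main result

Define the *force* on a directed edge $e$ by $F_e=S_v$ if $e$ goes down to $v$, and $F_e=-S_v$ if $e$ goes up from $v$.

**Lemma 2.** Along any simple path in $T$, the force decreases by at least $3$ from each edge to the next. Changing one report changes $F_e$ by at most $2$. The change cannot increase $F_e$ if the original report was anchored on the side to which $e$ points.

By this lemma, $k$ users can move the output by at most $k$ edges. One of them must push it in a direction that does not lead to their anchor, and that user gains at most $1+\alpha$ per edge.

For accuracy, $B$ is thin, so few users are anchored. With high probability, $G(P)$ lies well inside a small box. The margin of that box then outweighs both the anchored users and the depth penalty. See Appendix B.

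### 3.4 Global and personalized learning

In [FGHS21], users report only datasets $\mathcal D_n$, and the algorithm outputs a global model $G_0$ and personal models $G_1,\dots,G_N$. A strategic user with preferred model $\theta^\dagger$ targets one of these models. The algorithm is *global-targeted* or *user-targeted $\alpha$-strategyproof*, according to the target, if the following holds for every $\tau>0$. With probability tending to $1$ as this user honestly answers more random queries, every alternative dataset satisfies
$$\|\text{honest outcome}-\theta^\dagger\|\le(1+\alpha)\|\text{alternative outcome}-\theta^\dagger\|+\tau .$$

**Corollary 1.** Suppose that $G_0$ lies in a fixed cube and that each $G_t$ lies in a cube $R(\mathcal D_t)$ depending only on $\mathcal D_t$. Suppose also that $\sup_{x\in R(\mathcal D)}\|x-\theta^\dagger\|\to0$ in probability as the honest dataset $\mathcal D$ grows. Then, for any $\alpha\in(0,1]$ and any seed, applying BANYAN to each model gives an algorithm that is both global-targeted and user-targeted $\alpha$-strategyproof.

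Each model has the accuracy given by Theorem 1, relative to its cube. The corollary applies to LICCHAVI itself, with its global model clipped to a cube, under the gradient-PAC* assumption of [FGHS21] and without separability. See Appendix C.

## 4 Asymptotic Performance

### 4.1 Empirical risk minimization

Let each user have a $1$-strongly convex loss $\ell_n$, with a $\kappa$-Lipschitz gradient and a minimizer in $[0,1]^d$. Their cost is $\sqrt{2(\ell_n-\min\ell_n)}$. Let $G$ minimize $\sum_n\ell_n$ over $[0,1]^d$.

**Corollary 2.** For $N\ge2$ and $\eta=1/N$, the polynomial-time variant of BANYAN is $\alpha$-strategyproof for every seed. On every input, with probability at least $1-\delta$,
$$\|\operatorname{Ban}_\xi(P)-G(P)\|_\infty=O\!\left(\frac{d^{5/2}\kappa^2\log N}{\delta}\cdot\frac{\Lambda+\log(2\kappa/\alpha)}{\alpha N}\right).$$
Moreover, for fixed $d$ and $\kappa$ and suitable $\eta,\delta$, the following hold in probability, uniformly over inputs.

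1. If $d\ge3$ and $\alpha=N^{-\gamma}$ with $0<\gamma<\frac{d-2}{2d-2}$, the error is $o(N^{-1/2})$.
2. If $d\ge2$ and $\alpha N/\log N\to\infty$, the error tends to $0$.

In the first case, whenever $\sqrt N(G-\theta)$ has a limit law in a statistical model, $\sqrt N(\operatorname{Ban}_\xi-\theta)$ has the same one. A vanishing worst-case incentive to lie therefore has no first-order statistical cost.

### 4.2 Limits

Averaging is the special case $\ell_n(x)=\frac12\|x-a_n\|^2$. It shows that the second case above is nearly optimal, and that accuracy cannot be guaranteed for all seeds and inputs at once.

**Theorem 2.** Consider Euclidean costs with peaks in $[0,1]^d$, and require $\alpha$-strategyproofness only for single users.

1. Let $N\ge8$ and $0<\alpha\le1/3$. Suppose that a random mixture of $\alpha$-strategyproof algorithms is, on every input, within Euclidean distance $\zeta$ of the mean peak with probability greater than $1/2$. Then $\zeta\ge\min\{1/32,\ 1/(12\alpha N)\}$.

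2. Let $N$ be even and $\alpha<\infty$. Every deterministic $\alpha$-strategyproof algorithm is at distance at least $1/6$ from the mean peak on some input.

*Sketch of proof.* About $4\zeta N$ users with a common peak can halve their cost by exaggerating one at a time, so one of these steps gains a factor $2^{\Omega(1/(\zeta N))}$. For part 2, moving users to the current output cannot change the output, but it changes the mean. See Appendix C. ∎

## 5 Conclusion

Stability is enough to obtain $\alpha$-strategyproofness on every input, for non-separable private losses and against small coalitions. In large populations, the loss of accuracy can be smaller than sampling error.

The guarantee bounds the gain from lying. It does not make honesty exactly optimal, and our accuracy bounds need a population that is large relative to a polynomial in $d$, $K$ and $1/\alpha$. We do not know whether the factors $\Lambda$ and $d/\delta$ in Theorem 1 are necessary.

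# Appendix

## A The tree

Throughout this section, $\varepsilon=\alpha/K\le1$.

### A.1 Construction

Let $Q$ be a box of generation $j$ with center $o$. Let $e$ be the coordinate vector along which it is halved, and let $s=2^{1-\lfloor j/d\rfloor}$ be its side in that direction. Every side of $Q$ is $s$ or $s/2$.

Let $I_Q$ be the segment from $o-\frac s4e$ to $o+\frac s4e$. Its sup-distance to the boundary of $Q$ is at least $s/4$. Let $\nu$ be the unit vector pointing from the center of the parent of $Q$ to $o$. For the root, let $\nu$ be the second coordinate vector. Since $d\ge2$, we have $\nu\perp e$.

**The notch.** Put
$$w=\frac{\beta s}{20K},\qquad r=\frac{\varepsilon\beta s}{2000K^3}\le\frac w{100},\qquad g(u)=|u|+r .$$
Let $h$ be the even $C^1$ function with $h(0)=0$ whose derivative on $[0,\infty)$ is as follows. It rises linearly from $0$ to $5K$ on $[0,r]$, equals $5K$ on $[r,w]$, falls linearly to $0$ on $[w,2w]$, and then stays $0$. Thus
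$$|h'|\le5K,\qquad |h''|\le15K/g\ \text{ a.e.},\qquad b:=h(2w)\le\tfrac38\beta s .$$

Define the *tip* $t_Q=o-b\nu$ and the curve
$$\gamma_Q(u)=t_Q+ue+h(u)\nu .$$
For $|u|\ge2w$ we have $\gamma_Q(u)=o+ue$. The tips of the two halves of $Q$ are therefore $\gamma_Q(\pm U)$, for some $U\in[s/5,s/4]$.

**The bar.** Starting from $u_0=U$, iterate
$$u_{i+1}=\max\Big\{0,\ u_i-\varepsilon\min\Big\{\frac{\beta s}{100},\frac{g(u_i)}{100K}\Big\}\Big\}$$
until $0$ is reached. The *bar* of $Q$ is the path through the points $\gamma_Q(\pm u_i)$, in order of their parameters. It has three properties.

**(B1)** An edge $xy$ with parameters $u,u'$, in either order, satisfies
$$|u-u'|\le\frac{\varepsilon g(u)}{99K},\qquad \frac{\|x-y\|}{\varepsilon}\le\min\Big\{g(u),\frac{\beta s}{100}\Big\}.$$

The first bound holds because $g$ drops by at most $1\%$ in a step. It gives $\|x-y\|\le6K|u-u'|\le\varepsilon g(u)/16$. If an endpoint has $|u|<2w$, this is at most $3\varepsilon w/16\le\varepsilon\beta s/100$. Otherwise $\|x-y\|=|u-u'|\le\varepsilon\beta s/100$.

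**(B2)** We have $u_0-u_1\ge\varepsilon\beta s/(100K)$, because $g(U)\ge s/5\ge\beta s$.

**(B3)** Each half of the bar has at most $L$ edges.

Indeed, at most $25/(\varepsilon\beta)$ steps have size $\varepsilon\beta s/100$. Every other step, except possibly the last, multiplies $g$ by $1-\varepsilon/(100K)$. Since $r\le g\le s$, there are at most $(100K/\varepsilon)\ln(s/r)$ such steps.

**Pruning.** Say that a point $a$ is *near* an edge $xy$ if
$$\min\{\|a-x\|,\|a-y\|\}<\|x-y\|/\varepsilon .$$
The *zone* $Z_Q$ is the set of points within sup-distance $\beta s$ of $I_Q$. It is contained in $Q$. Since $b+\beta s/100\le\beta s$, it contains the bar of $Q$ and every point near one of its edges.

The root box is *active*. Another box of generation less than $J$ is active if its parent is active and its zone is disjoint from the zones of all ancestors above its parent.

Let $T$ consist of the bars of the active boxes, glued at the tips and rooted at $t_{Q_0}$. Every non-root vertex $v$ belongs to a unique half-bar, running from the tip of a box (excluded) to the tip of one of its halves $Q$ (included). Set $Q(v)=Q$.

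Finally, let $B$ be the union, over all boxes $Q$ of generation less than $J$, of the points within sup-distance $10\beta s_Q$ of $I_Q$.

### A.2 Costs along a bar

Fix a $K$-regular cost $c$ with peak $a$.

**Lemma 3.** Let $\pi$ minimize $c$ over the vertices of a bar. Then (1) holds for every edge $xy$ of this bar with $x$ closer to $\pi$.

*Proof.* Let $u_\pi,u_x,u_y$ be the parameters of the three vertices, and put $l=|u_y-u_\pi|\le\|y-\pi\|$.

The oscillation of $h'$ between $u_\pi$ and $u_y$ is at most $30Kl/g(u_y)$. If $l\ge g(u_y)/2$, this follows from $|h'|\le5K$. Otherwise $g\ge g(u_y)/2$ on the interval, and it follows from the bound on $h''$.

Let $z$ be the point of the segment $[\pi,y]$ with the same $e$-coordinate as $x$. The slopes of $[\pi,y]$ and $[x,y]$ are both averages of $h'$ within this interval. By (B1),
$$\|x-z\|\le|u_y-u_x|\,\frac{30Kl}{g(u_y)}\le\frac\varepsilon2\|y-\pi\| .$$
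Since $c^2$ is convex and $c(\pi)\le c(y)$, we have $c(z)\le c(y)$. Also
$$\|y-\pi\|\le\|y-a\|+\|\pi-a\|\le c(y)+c(\pi)\le2c(y).$$
Hence $c(x)\le c(z)+K\|x-z\|\le(1+\alpha)c(y)$. ∎

### A.3 Costs across a junction

**Lemma 4.** Suppose that $a$ is near an edge of the bar of $Q$, and also near an edge $xy$ of the bar of its parent, with $x$ closer to $t_Q$ in $T$. Then $c(x)\le c(y)$.

*Proof.* Let $s,w,r,h,\nu$ refer to $Q$. The parent has side $s'\in\{s,2s\}$. Define the height $H(z)=\langle z-t_Q,\nu\rangle$. The bar of $Q$ has nonnegative height. The parent's bar has nonpositive height, and along it $-H$ is the parameter distance to its end $t_Q$.

*Locating the points.* By (B1), there are vertices $p=\gamma_Q(u)$ and $q\in\{x,y\}$ with
$$\|a-p\|\le\min\{|u|+r,\ \beta s/100\},\qquad\|a-q\|\le\beta s/50 .$$
Therefore $H(p)\le3\beta s/100$ and $H(q)\ge-3\beta s/100$.

Since $\|x-y\|\le\beta s/50$, both $x$ and $y$ have height at least $-\beta s/20$. They thus lie on the straight part of the parent's bar that ends at $t_Q$, which is on the axis $t_Q+\mathbb R\nu$. By (B2) for the parent,
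$$H(y)<H(x)\le0,\qquad H(y)\le-\frac{\varepsilon\beta s}{100K}=-20K^2r .$$

Next, $h(w)\ge\beta s/8>H(p)=h(u)$. So $|u|\le w$, and $H(p)\ge5K(|u|-r)$. Let $\lambda$ be the distance from $a$ to the axis. Then $\lambda\le2|u|+r$, and
$$H(a)\ge5K(|u|-r)-(|u|+r)\ge2K\lambda-8Kr .\tag{3}$$
Put $\tau=H(a)-H(y)$. It follows that
$$c(y)\ge\|a-y\|\ge\tau\ge2K\lambda+12K^2r .\tag{4}$$

*Case $H(a)\le H(x)$.* Then $H(a)\le0$, so (3) gives $\lambda\le4r$ and $0\le H(x)-H(a)\le8Kr$. By (4),
$$c(x)\le K\|x-a\|\le12K^2r\le c(y).$$

*Case $H(a)>H(x)$.* Let $\theta=\|x-y\|/\tau\in(0,1)$ and $z=y+\theta(a-y)$. The points $z$ and $x$ have the same height, so $\|z-x\|=\theta\lambda$. Convexity of $c^2$ and $c(a)=0$ give
$$c(z)\le\sqrt{1-\theta}\,c(y)\le c(y)-\theta\tau/2 .$$
By (4), $c(x)\le c(z)+K\theta\lambda\le c(y)-\theta(\tau/2-K\lambda)\le c(y)$. ∎

### A.4 Proof of Lemma 1

**(a)** This follows directly from the definition of $Q(v)$.

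**(b)** If $a$ is not near an edge $xy$, then
$$|c(x)-c(y)|\le K\|x-y\|\le\alpha\min\{\|a-x\|,\|a-y\|\}\le\alpha\min\{c(x),c(y)\}.$$
So (1) holds on that edge in both directions. Call $c$ free if $a$ is near no edge of $T$.

Otherwise call $c$ anchored. Let $Q$ be the deepest active box whose bar has an edge near $a$. Then $a\in Z_Q\subset B$. Let $\pi$ minimize $c$ over the vertices of this bar, with a fixed tie-breaking rule.

Any other active box with an edge near $a$ contains $a$ in its zone. It is therefore an ancestor of $Q$ whose zone meets $Z_Q$. Since $Q$ is active, it is the parent. Lemma 3 covers the edges of the bar of $Q$. Lemma 4 covers the parent's edges near $a$, since on that bar the endpoint closer to $\pi$ is the one closer to $t_Q$. No other edge is near $a$.

**(c)** The part of $B$ contributed by $Q$ has volume
$$(s/2+20\beta s)(20\beta s)^{d-1}\le(40\beta)^{d-1}\operatorname{vol}(Q).$$
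The boxes of each of the $J$ generations have total volume $2^d$. Summing gives the bound.

**(d)** Let $z\in Q\setminus B$. We claim that every box of generation less than $J$ containing $z$ is active. Otherwise, let $Q'$ be the first inactive one. Its zone meets that of an ancestor $R$ at least two generations above it. Hence the sup-distance between $I_{Q'}$ and $I_R$ is at most $2\beta s_R$.

Since $d\ge2$, the segment $I_R$ lies in the hyperplane along which both halves of $R$ are next cut. It therefore misses the interior of $Q'$, and that distance is at least $s_{Q'}/4$. Thus $s_{Q'}\le8\beta s_R$. It follows that $z$ is within sup-distance $s_{Q'}+2\beta s_R\le10\beta s_R$ of $I_R$, contradicting $z\notin B$.

All strict ancestors of $Q$ are therefore active, and $t_Q$ is a vertex of $T$. Its depth is at most $JL$ by (B3). Its subtree consists of $t_Q$ and bars of boxes contained in $Q$. The non-root vertices on the path to it are labeled by $Q$ and its ancestors. ∎

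## B Proof of the main theorem

The margin (2) has the following properties.

- **(M1)** Changing one entry of $P$ changes $\sigma_Q(P)$ by at most $1$.
- **(M2)** If $Q\subseteq Q'$, then $\sigma_Q\le\sigma_{Q'}$.
- **(M3)** If $Q$ and $Q'$ are disjoint, then $\sigma_Q+\sigma_{Q'}\le0$.
- **(M4)** If $m\le N$ and $Q$ contains the closed sup-norm ball of radius $\omega(P,m)$ around $G(P)$, then $\sigma_Q(P)\ge m/2$.

Properties (M1), (M2) and (M4) are immediate from the definition. Property (M3) follows from (M2) and $\sigma_{Q^c}=-\sigma_Q$.

### B.1 Proof of Lemma 2

If $v$ is a child of a non-root vertex $u$, then Lemma 1(a) and (M2) give $S_v\le S_u-3$.

If $v$ and $v'$ are siblings, each anchored user contributes at most $0$ to $S_v+S_{v'}$. By (M3), $S_v+S_{v'}\le-6$. In particular, at most one child of a vertex has positive score.

The first inequality covers two consecutive downward edges or two consecutive upward edges. The second covers an upward edge followed by a downward one. A simple path has no other pattern.

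Now fix $e$ and all reports except that of user $n$. Consider the value of $F_e$ obtained by giving $n$ the default type in $P^\circ$ and counting no vote for $n$. Relative to this value, a report anchored on the side to which $e$ points adds exactly $1$. Any other anchored report adds $-1$. By (M1), a free report adds a number in $[-1,1]$. This proves the last two claims. ∎

### B.2 Strategyproofness

Call a downward edge *open* if its force is positive, and an upward edge *open* if its force is nonnegative. Exactly one direction of each edge is open. By the stopping rule, no edge leaving the output is open, so every edge entering it is open.

Let $P'$ agree with $P$ outside a set $S$ of $k\ge1$ users. Put $x=\operatorname{Ban}_\xi(P)$ and $y=\operatorname{Ban}_\xi(P')$. We may assume $x\ne y$. Let $e_1,\dots,e_l$ be the directed path from $x$ to $y$.

The edge $e_1$ is not open under $P$, so $F_{e_1}(P)\le0$. The edge $e_l$ is open under $P'$. By Lemma 2, $e_1$ is then open under $P'$ too, and $F_{e_1}(P')\ge3(l-1)$. Changing the reports one at a time gives $3(l-1)\le2k$. Hence $l\le k$.

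Since $e_1$ became open, its force strictly increased. By Lemma 2, some $n\in S$ was not anchored on the side of $e_1$ containing $y$. The true cost $c_n$ is therefore either free or anchored on the side containing $x$. In the latter case, every $e_i$ points away from its anchor. In both cases (1) applies along the whole path, and
$$c_n(x)\le(1+\alpha)^lc_n(y)\le(1+\alpha)^kc_n(y).$$

If $G$ is anonymous, then all scores are invariant under permutations of the users. This proves part 1.

### B.3 Accuracy

Write $\omega=\omega(P,m)$. If $4d\omega/\delta>1$, the claimed bound exceeds $2$. It then holds because both points lie in the root box.

Otherwise, let $\eta'$ be the smallest number $2^{-i}$, with $0\le i\le\lceil\log_2(1/\eta)\rceil$, such that $\eta'\ge4d\omega/\delta$. Then $\eta'\le\max\{\eta,8d\omega/\delta\}$. The boxes of generation $d(i+1)\le J$ are cubes of side $\eta'$.

Put $A_0=8J\Lambda/\alpha$. We have
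$$J=O\Big(d\log\frac1\eta\Big),\qquad L=O\Big(\frac{K^2}{\alpha}\Big(\Lambda+\log\frac{2K}{\alpha}\Big)\Big).$$
Choose the absolute constant $C$ so that $m_0>8A_0+12JL$.

By Lemma 1(c), any fixed point lies in the shifted set $B$ with probability at most
$$2J\Lambda^{1-d}\le\frac{2J\Lambda\delta}{\alpha N}=\frac{\delta A_0}{4N}.$$
We exclude three events.

- More than $A_0$ users of $P$ are anchored. Anchored users have their peaks in $B$, so Markov's inequality bounds the probability by $\delta/4$.
- $G(P)\in B$. Since $A_0\le m\le N$, this has probability at most $\delta/4$.
- The closed sup-norm ball of radius $\omega$ around $G(P)$ is not inside one cube of the shifted grid of side $\eta'$. Each coordinate of the shift is uniform modulo $\eta'$, so this has probability at most $2d\omega/\eta'\le\delta/2$.

Suppose that none occurs, and let $Q$ be the cube containing this ball. It contains $G(P)\notin B$, so Lemma 1(d) applies. Let $v$ be a non-root vertex on the path to $t_Q$. By (M4) and (M1),
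$$\sigma_{Q(v)}(P^\circ)\ge m/2-A_0 .$$
If $P'$ differs from $P$ in at most $m/8$ entries, Lemma 2 gives
$$S_v(P')\ge S_v(P)-\frac m4\ge\frac m4-2A_0-3JL>0 .$$
The walk on input $P'$ thus reaches $t_Q$ and stops in its subtree, which lies in $Q$. Its sup-distance to $G(P)$ is at most $\eta'$. This proves part 2.

### B.4 Computation

Under the assumption of part 3, replace (2) by
$$\sigma_Q(P)=\frac{\operatorname{dist}_\infty(G(P),Q^c)-\operatorname{dist}_\infty(G(P),Q)}{2\Delta}.$$
This margin satisfies (M1)–(M3), and (M4) with radius $m\Delta$. The proofs above used nothing else about the margin. All scores now depend on $G$ only through $G(P^\circ)$.

The tree need not be stored. A peak lies in at most $J$ boxes that can carry a bar, and only these bars can have an edge near it. Whether these boxes are active is decided by comparing their zones. Each bar has at most $2L+1$ vertices, so classifying a user and finding their anchor takes polynomial time. The walk has at most $JL$ steps and compares at most two scores at each. This proves part 3. ∎

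## C Proofs of the consequences

### C.1 Proof of Corollary 1

Give a dataset $\mathcal D$ the cost $\|x-a(\mathcal D)\|$, where $a(\mathcal D)$ is the center of $R(\mathcal D)$. Apply BANYAN to $G_0$ in its cube. For each $t$, hold $\mathcal D_t$ fixed and apply BANYAN to $G_t$ in $R(\mathcal D_t)$, with the other users as voters.

Suppose that the strategic user targets the global model or another user's model. Let $a$ be the peak of their honest dataset, and let $x$ and $y$ be the honest and alternative outcomes. Theorem 1 gives $\|x-a\|\le(1+\alpha)\|y-a\|$. Hence
$$\|x-\theta^\dagger\|\le(1+\alpha)\|y-\theta^\dagger\|+(2+\alpha)\|a-\theta^\dagger\|,$$
and the last term tends to $0$ in probability.

If they target their own model, the honest outcome lies in their own cube. It therefore tends to $\theta^\dagger$ in probability, which suffices. ∎

In LICCHAVI, the personal model is a function $\theta^*(\rho,\mathcal D_t)$ of the global model $\rho$ and the user's data. It ranges over a bounded set as $\rho$ varies, because the local loss is strongly convex and the penalty has a bounded gradient. For gradient-PAC* losses, [FGHS21, Appendix B.2] proves that $\sup_\rho\|\theta^*(\rho,\mathcal D)-\theta^\dagger\|\to0$ in probability as the honest dataset grows. We may thus take $R(\mathcal D)$ to be a smallest cube containing that set.

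### C.2 Proof of Corollary 2

Replace one loss $\ell$ by $\ell'$, and let $x,x'$ be the two minimizers. Strong convexity and the two first-order optimality conditions give
$$N\|x'-x\|^2\le\langle\nabla\ell(x')-\nabla\ell'(x'),\,x'-x\rangle\le2\kappa\sqrt d\,\|x'-x\| .$$
So part 3 of Theorem 1 applies with $\Delta=2\kappa\sqrt d/N$ and $K=\sqrt\kappa$. Taking $m=m_0$ gives the displayed bound. If $m_0>N$, the bound is trivial.

For the first case, take $\delta=1/\log N$. Up to logarithmic factors, the error is $N^{-(1-\gamma)(1-1/d)}$. The condition on $\gamma$ is exactly $(1-\gamma)(1-1/d)>1/2$.

For the second case, first fix $\eta$ and $\delta$. Since $d\ge2$ and $\alpha N/\log N\to\infty$, we have $m_0/N\to0$. For large $N$, the error is then at most $\eta$ with probability at least $1-\delta$. Now let $\eta$ and $\delta$ tend to $0$ slowly enough. ∎

### C.3 Proof of Theorem 2

**Part 1.** We may assume $\zeta>0$. Put $j=\lceil4\zeta N\rceil$. If $j>N/4$, then $\zeta>1/16-1/(4N)\ge1/32$.

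Otherwise, let $e_1$ be the first coordinate vector and let $a=(j/N)e_1$. In the input $P_0$, $j$ users have peak $a$ and the others have peak $0$. Obtain $P_i$ by moving $i$ of these $j$ users to $e_1$.

The mean of $P_0$ is at distance $(j/N)(1-j/N)\ge3\zeta$ from $a$, and the mean of $P_j$ is $a$. Some algorithm $\mathcal A$ of the mixture is accurate on both inputs. Each step from $P_i$ to $P_{i+1}$ is a possible lie by a user with peak $a$, so
$$2\zeta\le\|\mathcal A(P_0)-a\|\le(1+\alpha)^j\|\mathcal A(P_j)-a\|\le(1+\alpha)^j\zeta .$$
Thus $4\zeta N+1\ge j\ge(\ln2)/\alpha$. Since $\alpha\le1/3$, this gives $\zeta\ge1/(12\alpha N)$.

**Part 2.** Suppose that the error is always less than $1/6$. Place half the peaks at $p=(0,\frac12,\dots,\frac12)$ and half at $q=(1,\frac12,\dots,\frac12)$. The output $x$ is within $1/6$ of the center of the cube. It therefore lies in the cube, and $\|x-q\|>1/3$.

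Move the peaks at $p$ to $x$, one at a time. The output remains $x$ at each step, because a user with peak $x$ could otherwise obtain cost zero by reporting $p$. The final mean is $(x+q)/2$, which is at distance $\|x-q\|/2>1/6$ from $x$. This is a contradiction. ∎
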